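# Optimal Rate and Exact Error Floors for Multiple Wasserstein Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the simultaneous minimization of $K$ smooth, possibly nonconvex functionals of a probability distribution, when each Wasserstein gradient is known only up to an error $\sigma$. Nguyen et al. (2025) state that their algorithm MWGraD reaches a squared Pareto stationarity measure of $3\sigma^2+O(\epsilon^2)$ in $O(\epsilon^{-4})$ iterations. We prove that, with a larger transport step, the same algorithm reaches $\sigma^2+\epsilon^2$ in $O(\epsilon^{-2})$ iterations. Neither the floor nor the rate can be improved. For the original step sizes we determine the floor exactly, and it exceeds $3\sigma^2$ when $K\ge 8$. Finally, we introduce an aggregation rule that decreases every true objective until the measure is at most $(2-2/K)^2\sigma^2+\epsilon^2$. It needs $O(\epsilon^{-2})$ iterations and no knowledge of $\sigma$. No monotone method based on the gradient estimates has a lower floor.

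## 1 Introduction

Multi-target sampling and Bayesian multi-task learning ask for one distribution that serves several objectives. Nguyen et al. (2025) formalize this as Multi-Objective Distributional Optimization (MODO):
$$\min_{q\in\mathcal P_2(\mathbb R^n)}\big(F_1(q),\dots,F_K(q)\big),\qquad K\ge2 .$$
Their algorithm, Multiple Wasserstein Gradient Descent (MWGraD), transports $q$ along a convex combination of estimated Wasserstein gradients. It updates the weights by one projected gradient step per iteration.

The estimates come from kernels or neural networks, so their errors need not average out. A convergence bound therefore has a term that decays with time and an **error floor** that does not. The main theorem of Nguyen et al. (2025) takes both step sizes of order $\epsilon^2$ and asserts a floor of $3\sigma^2$ after $\Theta(\epsilon^{-4})$ iterations.

We improve the rate and the floor, and we determine how much the floor must rise if no objective is allowed to increase. Put
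$$\theta=2-\frac2K,\qquad c_2=\frac43,\qquad c_3=\frac95,\qquad c_K=\theta^2\quad(K\ge4).$$
The table lists the floor of the squared stationarity measure and the number of iterations that suffice to come within $O(\epsilon^2)$ of it.

| Method | Iterations | Floor | Lower bound |
|---|---|---|---|
| MWGraD, as stated by Nguyen et al. | $O(\epsilon^{-4})$ | $3\sigma^2$ | claim fails for $K\ge8$ (Theorem 5) |
| **MWGraD, new steps (Theorem 2)** | $O(\epsilon^{-2})$ | $\sigma^2$ | optimal (Section 5.1) |
| MWGraD, original steps (Theorem 3) | $O(\epsilon^{-4})$ | $c_K\sigma^2$ | exact (Theorem 5) |
| **Monotone variant (Theorem 4)** | $O(\epsilon^{-2})$ | $\theta^2\sigma^2$ | optimal among monotone methods (Theorem 6) |

## 2 Related Works

**Distributional Optimization.** MWGraD extends the multi-target sampler MT-SGD (Phan et al., 2022). Nguyen et al. (2026) study continuous-time and accelerated versions for geodesically convex objectives. Nguyen (2026) analyzes proximal methods, including inexact ones, for KL objectives with convex potentials. We assume no convexity.

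**Multi-Objective Optimization.** MGDA (Désidéri, 2012) follows the minimum-norm convex combination of the gradients. With exact Euclidean gradients, Zhang et al. (2025) prove $O(\epsilon^{-2})$ complexity for its single-loop form. Our Lemma 7 uses the comparison argument for the weights found in their work and in Nguyen et al. (2025).

Our aggregation rule is a shifted version of the logarithmic barrier behind Nash-MTL (Navon et al., 2022). For $K=2$ it gives the angle bisector used there and in IMTL (Liu et al., 2021).

**Inexact Gradients.** For one objective, and hence for frozen weights, the bound $\sigma^2+O(1/T)$ is known (Ajalloeian and Stich, 2020). The difficulty here is that the errors also steer the weights.

For several objectives, Peitz and Dellnitz (2017) use known error bounds to obtain common descent down to a floor of $4\sigma^2$. Chen (2026) proves an $O(1/T)$ bound for minimum-norm weights computed from noisy gradients, plus $2K+4$ times the mean-square error. Zhao (2026) gives an error-dependent stationarity bound for Nash aggregation. Theorems 3 and 5 give the exact worst-case constant for minimum-norm weights. Theorems 4 and 6 replace the constant $4$ for common descent by the optimal one.

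## 3 Preliminaries

### 3.1 Wasserstein Gradients and Pareto Stationarity

We identify tangent vectors at $q$ with velocity fields, use the inner product of $L^2(q;\mathbb R^n)$, and write $\mathrm{Exp}_q(v)=(\mathrm{id}+v)_\#q$. The symbol $\|\cdot\|$ is the $L^2$ norm at the current distribution, and $|\cdot|$ is the Euclidean norm. The Wasserstein gradient of $F_k$ is the field $v_k(q)=\nabla\delta F_k(q)$, where $\delta F_k$ is the first variation.

Let $\mathcal W$ be the probability simplex in $\mathbb R^K$, with vertices $e_k$, center $u$ and Euclidean projection $\Pi$. Write $Vw=\sum_kw_kv_k$. The stationarity measure is
$$\Gamma(q)=\min_{w\in\mathcal W}\|V(q)w\|,$$
and $q$ is Pareto stationary when $\Gamma(q)=0$.

### 3.2 MWGraD

The algorithm sees estimates $\tilde v_k=v_k+\xi_k$. We define $\tilde Vw$ and $\Xi w$ in the same way as $Vw$, and set $\tilde V^\top d=(\langle\tilde v_k,d\rangle)_k$. With step sizes $\alpha,\beta>0$, MWGraD is
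$$d_t=\tilde V_tw_t,\qquad q_{t+1}=\mathrm{Exp}_{q_t}(-\alpha d_t),\qquad w_{t+1}=\Pi\big(w_t-\beta\tilde V_t^\top d_t\big).$$
Throughout, we write
$$r_t=\|d_t\|,\qquad \gamma_t=\|V_tw_t\|\ge\Gamma(q_t).$$
The quantity bounded by Nguyen et al. (2025) is $\gamma_t^2$.

## 4 Multiple Wasserstein Gradient Descent with Inexact Gradients

We first derive the new aggregation rule and the resulting algorithm, and then analyze both it and MWGraD.

### 4.1 A Robust Aggregation Method

The minimum-norm direction gives every objective the same guaranteed margin, $\langle\tilde v_k,d\rangle\ge\|d\|^2$. Under errors, objectives with small weights need a larger margin, because their errors can reverse their descent while barely changing $\|Vw\|$. Let $b=1-2/K$, so that $\theta=1+b$. We choose
$$w\in\operatorname*{arg\,min}_{w\in\mathcal W}\ \frac{\|\tilde Vw\|^2}{\prod_{k=1}^K(b+2w_k)},\tag{1}$$
where the ratio is $+\infty$ if the denominator vanishes.

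**Theorem 1.** *Suppose that $0\notin\operatorname{conv}\{\tilde v_1,\dots,\tilde v_K\}$. Then (1) has a solution $w$, and $d=\tilde Vw$ satisfies*
$$\langle\tilde v_k,d\rangle\ge\frac{\|d\|^2}{b+2w_k}\qquad\text{for all }k.\tag{2}$$
*If $w\in\mathcal W$ satisfies (2) and $\max_k\|\xi_k\|\le\sigma$, then*
$$\langle v_k,d\rangle\ge\frac{\|Vw\|^2-\theta^2\sigma^2}{2\theta}\qquad\text{for all }k.\tag{3}$$

The proof is in Appendix A. By (3), $-d$ is a descent direction for all true objectives whenever $\Gamma(q)>\theta\sigma$, although $\sigma$ does not appear in (1).

### 4.2 Algorithm and Implementation

**Robust MWGraD.** Given $q_0$, a smoothness constant $L$ and $\epsilon>0$, repeat the following steps.

1. Estimate the $K$ gradients at $q_t$.
2. If their convex hull contains $0$, choose $w_t\in\mathcal W$ with $\tilde V_tw_t=0$. Otherwise choose $w_t$ satisfying (2).
3. Set $d_t=\tilde V_tw_t$ and
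$$q_{t+1}=\mathrm{Exp}_{q_t}(-\alpha_td_t),\qquad \alpha_t=\frac{\epsilon^2}{4L(\epsilon^2+\|d_t\|^2)}.$$

**Computing the weights.** Step 2 uses only the $K\times K$ Gram matrix of the estimates, and we assume that it is carried out exactly. For $K=2$, the solution of (1) is $w_k\propto1/\|\tilde v_k\|$.

For $K\ge3$ and $\mu>0$, let $w(\mu)$ minimize the strictly convex function $\|\tilde Vw\|^2-\mu\sum_k\log(b+2w_k)$ over $\mathcal W$. The continuous map $\mu\mapsto\|\tilde Vw(\mu)\|^2$ sends the interval $[\min_w\|\tilde Vw\|^2,\max_k\|\tilde v_k\|^2]$ into itself, so bisection converges to a fixed point. At a fixed point, $w(\mu)$ satisfies the first-order condition of (1), which is all that the proof of (2) uses.

### 4.3 Convergence Analysis

We use the assumptions of Nguyen et al. (2025). As in their proof, $F_k^*=\inf F_k$ is finite, and $\Delta>0$ bounds $F_k(q_0)-F_k^*$ for all $k$.

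**Assumption 1 (Gradient error).** At every iteration, $\|\xi_k\|\le\sigma$ for all $k$.

**Assumption 2 (Smoothness).** For all $k$,
$$F_k(\mathrm{Exp}_q(v))\le F_k(q)+\langle v_k(q),v\rangle+\tfrac L2\|v\|^2 .$$

This is geodesic smoothness in the form applied in their proof, which identifies $\mathrm{Exp}_q^{-1}(\mathrm{Exp}_q v)$ with $v$. Like that proof, we need it only at the iterates, for the step taken and for $v=-v_k(q)/L$.

Our main result concerns the unmodified algorithm.

**Theorem 2.** *Under Assumptions 1 and 2, run MWGraD for $T\ge1$ iterations with*
$$\alpha=\frac1{4L},\qquad 0<\beta\le\frac1{200K^2(L\Delta+T\sigma^2)}.$$
*For every $w_0\in\mathcal W$,*
$$\min_{0\le t<T}\gamma_t^2\le\sigma^2+\frac{9L\Delta}T .$$
*If $w_0=u$, the same bound holds for $\frac1T\sum_{t<T}\gamma_t^2$. For other $w_0$, it holds for this average after adding $3K\beta T\sigma^4$.*

The proof is in Appendix B. Thus $T=\lceil9L\Delta/\epsilon^2\rceil$ iterations reach $\sigma^2+\epsilon^2$, whatever the number of objectives. The weight step may be of order $\epsilon^2$, as in the original theorem, and of constant order when $\sigma\le\epsilon$.

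The next result covers the original choice $\alpha,\beta=\Theta(\epsilon^2)$.

**Theorem 3.** *Under Assumptions 1 and 2, suppose that*
$$\tau:=(K+\tfrac12)L\alpha+K\beta(2L\Delta+\sigma^2)\le\tfrac14 .$$
*For every $w_0$ and every $T\ge1$, MWGraD satisfies*
$$\min_{0\le t<T}\gamma_t^2\le(c_K+6\tau)\sigma^2+\frac{6\Delta}{\alpha T}+\frac3{\beta T}.$$
*If $w_t$ instead minimizes $\|\tilde V_tw\|$ exactly, as in MGDA and MT-SGD, the bound holds with $\tau=L\alpha/2\le1/4$ and without the last term.*

The proof is in Appendix C. Theorems 2 and 3 allow individual objectives to increase. The robust variant prevents this until it reaches its target.

**Theorem 4.** *Under Assumptions 1 and 2, let $T_*$ be the first $t$ at which Robust MWGraD has $\gamma_t^2\le\theta^2\sigma^2+\epsilon^2$. Then $F_k(q_{t+1})<F_k(q_t)$ for all $k$ and all $t<T_*$, and*
$$T_*\le\frac{16L\Delta}{\epsilon^2}\min\Big\{K,\ 5+\frac{18\sigma^2}{\epsilon^2}\Big\}.$$

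The proof is in Appendix D. For $K=2$, one method therefore has the optimal rate, the optimal floor $\sigma^2$ and monotone descent.

## 5 Worst-Case Examples

All our examples have the form $F_k(q)=\phi_k(m(q))$, where $m(q)$ is the mean of $q$. The Wasserstein gradient is then the constant field $\nabla\phi_k(m(q))$. If $\nabla\phi_k$ is $L$-Lipschitz, Assumption 2 holds for every $v$, because $|\int v\,dq|\le\|v\|$. Smoothness along geodesics also holds, because $m$ is 1-Lipschitz for the Wasserstein distance.

The initial distribution is arbitrary, so it may be Gaussian or empirical. After a translation, we assume $m(q_0)=0$.

### 5.1 Arbitrary Methods

Neither term of Theorem 2 can be improved by a deterministic method that sees only the gradient estimates, apart from the constant $9$. To see this, take all objectives equal.

**The floor.** Let $0<\sigma^2\le L\Delta$ and $n\ge T$, and let every estimate be zero. Choose a unit vector $\nu$ orthogonal to the means of the resulting iterates $q_0,\dots,q_{T-1}$. The function $\phi(z)=(\sigma^2/L)\sin(L\langle\nu,z\rangle/\sigma)$ is consistent with these estimates, and it gives $\Gamma(q_t)=\sigma$ for all $t<T$.

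**The rate.** Carmon et al. (2020) show that, in sufficiently high dimension, every deterministic method needs $\Omega(L\Delta/\epsilon^2)$ exact queries to find $|\nabla\phi|\le\epsilon$. The worst case is over functions with $L$-Lipschitz gradient and initial gap at most $\Delta$. This applies here with $\sigma=0$, since a query at $q$ reveals only $\nabla\phi(m(q))$.

### 5.2 MWGraD with the Original Step Sizes

**Theorem 5.** *Let $K\ge2$, $\sigma>0$, $\eta>0$ and $0<c<c_K$. There are bounded objectives on $\mathcal P_2(\mathbb R^2)$, and estimates, satisfying Assumptions 1 and 2 with the following property. For all $0<\alpha\le1/2$, all $\beta\ge\eta\alpha$ and all $w_0$, MWGraD has*
$$\Gamma(q_t)^2\ge c\,\sigma^2\qquad\text{for every }t\ge0 .$$
*The same holds with exact minimum-norm weights.*

The proof is in Appendix E. Hence the constant $c_K$ in Theorem 3 is exact when $\alpha,\beta\to0$ at a fixed ratio.

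Since $c_K\ge49/16>3$ for $K\ge8$, taking $\alpha=\beta\to0$ contradicts the bound $3\sigma^2+O(\epsilon^2)$ of Nguyen et al. (2025). In their Appendix D, the one-step estimate contains a term $\alpha\sigma(M+\sigma)$ that is omitted when the estimate is summed.

### 5.3 Monotone Methods

**Theorem 6.** *Let $K\ge2$, $\sigma,L>0$ and $0\le\rho<\theta\sigma$. There are $K$ instances on $\mathcal P_2(\mathbb R^K)$ that satisfy Assumptions 1 and 2 and have identical estimates at every distribution. Any deterministic method that sees only the estimates fails on at least one of them: either it never reaches $\Gamma\le\rho$, or it increases an objective on the way.*

The proof is in Appendix F. So the floor in Theorem 4 is optimal for every $K$.

## 6 Conclusion

MWGraD attains the optimal bound $\sigma^2+O(L\Delta/T)$ once its two step sizes are put on different scales. With small steps of the same order, its floor is exactly $c_K\sigma^2$. Requiring every objective to decrease raises the best possible floor from $\sigma^2$ to $(2-2/K)^2\sigma^2$, and rule (1) attains it.

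As in the original analysis, the guarantees concern the best or the average iterate. Functionals that violate Assumption 2, such as the unsmoothed entropy, are not covered. We leave open whether the factor $K$ in Theorem 4 can be removed when $\sigma\gg\epsilon$.

## Appendix A. Proof of Theorem 1

The numerator in (1) is bounded away from zero. The ratio is therefore lower semicontinuous on $\mathcal W$ and finite at $u$. So a minimizer $w$ exists, and every $a_k:=b+2w_k$ is positive.

Put $r=\|d\|$. The derivative of the logarithm of the ratio in the direction $e_k-w$ is nonnegative, which gives
$$\frac{\langle\tilde v_k,d\rangle}{r^2}-\frac1{a_k}\ \ge\ 1-\sum_l\frac{w_l}{b+2w_l}.$$
The function $s\mapsto s/(b+2s)$ is concave, and it is constant on $s>0$ when $b=0$. By Jensen's inequality, the sum is at most $1/(b+2/K)=1$. This proves (2).

Now assume (2), fix $k$, and put $P=\langle v_k,d\rangle$. Then
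$$\frac{r^2}{a_k}-P\le\langle\xi_k,d\rangle\le\sigma r\le\frac{r^2}{2a_k}+\frac{a_k\sigma^2}2,\tag{4}$$
and hence
$$r^2/a_k\le2P+a_k\sigma^2.\tag{5}$$

Let $A=\|d-w_k\xi_k\|$. Using the first inequality in (4), then (5) and the identity $ba_k+w_k^2=(b+w_k)^2$, we obtain
$$A^2\le\frac{b\,r^2}{a_k}+2w_kP+w_k^2\sigma^2\le2(b+w_k)P+(b+w_k)^2\sigma^2 .$$
Since $Vw=d-\Xi w$, we have $\|Vw\|\le A+(1-w_k)\sigma$. Note that $b+w_k>0$ and $(b+w_k)+(1-w_k)=\theta$. The Cauchy–Schwarz inequality gives
$$\|Vw\|^2\le\theta\Big(\frac{A^2}{b+w_k}+(1-w_k)\sigma^2\Big)\le2\theta P+\theta^2\sigma^2 .$$
This is (3). ∎

## Appendix B. Proof of Theorem 2

Let $f_t=(F_k(q_t)-F_k^*)_k\in\mathbb R_+^K$ and $\bar f_t=\langle u,f_t\rangle$. For $z\in\mathcal W$, define
$$E_t(z)=\langle z,f_t\rangle+\frac\alpha{2\beta}|w_t-z|^2,\qquad \tau_t=\frac{L\alpha}2+K\beta(2L\bar f_t+\sigma^2).$$
Expanding $\gamma_t^2=\|d_t-\Xi_tw_t\|^2$ gives
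$$\gamma_t^2\le r_t^2+\sigma^2-2\langle\Xi_tw_t,d_t\rangle.\tag{6}$$

**Lemma 7.** *For all $\alpha,\beta>0$ and $z\in\mathcal W$,*
$$E_{t+1}(z)\le E_t(z)-\alpha(1-\tau_t)r_t^2+\alpha\langle\Xi_tz,d_t\rangle .$$

*Proof.* Assumption 2 with $v=-v_k/L$ gives $\|v_k\|^2\le2Lf_{t,k}$. Therefore $\sum_k\|\tilde v_k\|^2\le2K(2L\bar f_t+\sigma^2)$. Smoothness and the nonexpansiveness of $\Pi$ yield
$$\langle z,f_{t+1}-f_t\rangle\le-\alpha\langle V_tz,d_t\rangle+\tfrac12L\alpha^2r_t^2,$$
$$|w_{t+1}-z|^2\le|w_t-z|^2-2\beta\big(r_t^2-\langle\tilde V_tz,d_t\rangle\big)+\beta^2r_t^2\sum_k\|\tilde v_k\|^2 .$$
Multiply the second inequality by $\alpha/(2\beta)$ and add it to the first. ∎

**Step 1: stability.** Put $S=L\Delta+T\sigma^2$ and $B=\Delta+\alpha T\sigma^2/3$. Then $LB\le S$ and $2LB+\sigma^2\le2S$. We show by induction that $\tau_t\le1/4$ for $t<T$.

Suppose this holds at all times before $t$. Since $\sigma r-\frac34r^2\le\sigma^2/3$, Lemma 7 gives $E_t(z)\le E_0(z)+\alpha T\sigma^2/3$ for every $z$. The choice $z=w_0$ shows that $|w_t-w_0|^2\le2\beta B/\alpha$. The choice $z=u$, together with $|w_0-u|\le1$, shows that
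$$\bar f_t\le B+\frac\alpha{2\beta}\big(|w_0-u|^2-|w_t-u|^2\big)\le B+\frac\alpha\beta|w_t-w_0|\le B+\sqrt{2\alpha B/\beta}.$$
Consequently,
$$\tau_t\le\tfrac18+2K\beta S+K\sqrt{2\beta S}\le\tfrac18+\tfrac1{200}+\tfrac1{10}<\tfrac14 ,$$
which completes the induction.

Combining Lemma 7 with (6) and $\|\Xi_t(z-w_t)\|\le\sigma\sqrt K|z-w_t|$, we get, for $t<T$,
$$E_{t+1}(z)\le E_t(z)-\frac\alpha2(\gamma_t^2-\sigma^2)-\frac\alpha4r_t^2+\alpha\sigma\sqrt K\,r_t|z-w_t|.\tag{7}$$

**Step 2: arbitrary initial weights.** Take $z=w_0$ and $\kappa=2K\beta\sigma^2$. The last two terms of (7) sum to at most $\alpha K\sigma^2|w_t-w_0|^2\le\kappa E_t(w_0)$. Thus
$$E_{t+1}(w_0)\le(1+\kappa)E_t(w_0)-\frac\alpha2(\gamma_t^2-\sigma^2).$$
Multiply by $p_t=(1+\kappa)^{-t-1}\in[e^{-\kappa T},1]$ and sum. Since $E_0(w_0)\le\Delta$ and $E_T(w_0)\ge0$,
$$\sum_{t<T}p_t(\gamma_t^2-\sigma^2)\le8L\Delta .$$
As $\kappa T\le1/200$, we conclude that
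$$\min_{t<T}\gamma_t^2\le\sigma^2+\frac{8e^{\kappa T}L\Delta}T\le\sigma^2+\frac{9L\Delta}T,$$
$$\frac1T\sum_{t<T}\gamma_t^2\le e^{\kappa T}\Big(\sigma^2+\frac{8L\Delta}T\Big)\le\sigma^2+3K\beta T\sigma^4+\frac{9L\Delta}T .$$

**Step 3: uniform initial weights.** Let $w_0=u$ and $R=\sum_{t<T}r_t$. Lemma 7 gives $\bar f_t\le E_t(u)\le\Delta+\alpha\sigma R$.

The minimizer of $E_t$ over $\mathcal W$ is $z_t=\Pi(w_t-\frac\beta\alpha f_t)$. Since $f_t\ge0$,
$$|z_t-w_t|\le\frac\beta\alpha|f_t|\le\frac{K\beta}\alpha(\Delta+\alpha\sigma R).$$
Apply (7) with $z=z_t$, use $E_{t+1}(z_{t+1})\le E_{t+1}(z_t)$, and sum. With $E_0(z_0)\le\Delta$ and $\sum_tr_t^2\ge R^2/T$, this yields
$$\frac\alpha2\sum_{t<T}(\gamma_t^2-\sigma^2)\le\Delta-\frac{\alpha R^2}{4T}+K^{3/2}\beta\sigma R(\Delta+\alpha\sigma R).$$
Because $K^{3/2}\beta\sigma^2\le1/(8T)$, the right side is at most
$$\Delta-\frac{\alpha R^2}{8T}+K^{3/2}\beta\sigma\Delta R\le\Delta+8K^3(\beta T\sigma^2)(\beta L\Delta)\Delta\le\frac98\Delta .$$
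Dividing by $\alpha T/2$ finishes the proof. ∎

## Appendix C. Proof of Theorem 3

Set $\lambda=2K$ for $K\in\{2,3\}$ and $\lambda=2+2/b$ for $K\ge4$. Substitution shows that
$$4\le\lambda\le\min\{6,2K\},\qquad 1+\frac{(2+\lambda b)^2}{4(\lambda-1)}=c_K .$$

Fix an iteration and drop its index. Let $y_k=\sigma r-\langle\xi_k,d\rangle\in[0,2\sigma r]$ and $y=\sum_kw_ky_k$. Since $y\le\sum_ky_k$, we have $\langle\Xi u,d\rangle\le\sigma r-y/K$. By (6), $\gamma^2\le r^2+\sigma^2-2\sigma r+2y$. Using $\lambda\le2K$ and $y\le2\sigma r$, we obtain
$$\begin{aligned}\gamma^2+\lambda\langle\Xi u,d\rangle&\le r^2+\sigma^2+(\lambda-2)\sigma r+(2-\lambda/K)y\\&\le r^2+\sigma^2+(2+\lambda b)\sigma r .\end{aligned}$$
Subtract $\lambda(1-\tau)r^2$ and maximize the right side over $r$:
$$\gamma^2-\lambda\big[(1-\tau)r^2-\langle\Xi u,d\rangle\big]\le\sigma^2\Big(1+\frac{c_K-1}{1-\lambda\tau/(\lambda-1)}\Big)\le C,\tag{8}$$
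where $C=(c_K+6\tau)\sigma^2$. The last step uses $c_K\le4$, $\lambda/(\lambda-1)\le4/3$, and $(1-4\tau/3)^{-1}\le1+2\tau$ for $0\le\tau\le1/4$.

We may assume that $\gamma_t^2>C$ for all $t<T$. Put $D=\Delta+\alpha/(2\beta)$, so that $E_0(u)\le D$. If $E_t(u)\le D$, then $\bar f_t\le D$ and hence $\tau_t\le\tau$. Lemma 7 and (8) then give
$$E_{t+1}(u)\le E_t(u)-\frac\alpha6(\gamma_t^2-C)\le D .$$
By induction this holds for all $t<T$. Summing gives $\min_{t<T}\gamma_t^2\le C+6D/(\alpha T)$, as claimed.

Exact minimum-norm weights satisfy $\langle\tilde v_k,d_t\rangle\ge r_t^2$ for all $k$. Smoothness then gives
$$\bar f_{t+1}\le\bar f_t-\alpha(1-L\alpha/2)r_t^2+\alpha\langle\Xi_tu,d_t\rangle .$$
The same argument applies with $\bar f_t$ in place of $E_t(u)$ and with $D=\Delta$. ∎

## Appendix D. Proof of Theorem 4

Let $t<T_*$. Then $d_t\ne0$, since otherwise $\gamma_t\le\sigma$. By (3),
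$$P_k:=\langle v_k,d_t\rangle\ge\epsilon^2/4\ge L\alpha_tr_t^2 .$$
Assumption 2 therefore gives
$$F_k(q_t)-F_k(q_{t+1})\ge\alpha_tP_k/2>0.\tag{9}$$

All $P_k$ are positive, so (6) and $\theta\ge1$ imply
$$\sum_kP_k\ge\langle V_tw_t,d_t\rangle\ge\tfrac12(r_t^2+\gamma_t^2-\sigma^2)\ge\tfrac12(r_t^2+\epsilon^2).$$
By (9), each step decreases $\sum_kF_k$ by at least $\epsilon^2/(16L)$. Hence $T_*\le16KL\Delta/\epsilon^2$.

For the other bound, (5) and $a_k\le3$ give $r_t^2\le6P_k+9\sigma^2$. Together with $\epsilon^2\le4P_k$, this yields
$$\epsilon^2+r_t^2\le(10+36\sigma^2/\epsilon^2)P_k .$$
By (9), each step decreases each $F_k$ by at least $\epsilon^2/\big(16L(5+18\sigma^2/\epsilon^2)\big)$. The total decrease of $F_k$ is at most $\Delta$. ∎

## Appendix E. Proof of Theorem 5

It suffices to treat $\sigma=1$ and arbitrary $\eta$. Indeed, replacing $\phi_k$ by $\sigma^2\phi_k(\cdot/\sigma)$, and scaling the estimates accordingly, gives the same dynamics with $\beta\sigma^2$ in place of $\beta$.

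In the construction, the mean travels along the $x$-axis forever. The objectives take turns holding all the weight, and each rises again while the others hold it.

**Parameters.** Define
$$(s_*,g)=\begin{cases}(1/3,\,1/3)&K=2,\\(2/5,\,4/5)&K=3,\\(b,\,1)&K\ge4,\end{cases}\qquad h=\sqrt{1-g^2}.$$
In each case $0<s_*<1$, $Ks_*+g=K-1$ and $(s_*+g)^2+h^2=c_K$.

Choose a unit vector $\nu\in\mathbb R^2$ with positive coordinates such that $\langle\nu,(s_*+g,h)\rangle>\sqrt c$. Choose $M$ with $\nu_2M\ge1+\sqrt c$.

For a number $s$ fixed below, consider three states. Each is a pair $(p,\tilde p)$, consisting of a negative gradient and its estimate.

| State | $p$ | $\tilde p$ |
|---|---|---|
| $S_1$ | $(s+g,\ h)$ | $(s,\ 0)$ |
| $S_2$ | $(s+1+g,\ h)$ | $(s+1,\ 0)$ |
| $S_3$ | $(s-1,\ M)$ | $(s,\ M)$ |

Every convex combination of these states has $|p-\tilde p|\le1$.

**Objectives.** Let $H=1+2/\eta$ and $N>H+4$. Split the $x$-axis into blocks $[iN,(i+1)N)$, and let the objectives lead these blocks in cyclic order. The leader stays in state $S_1$ throughout its block. In terms of the position within the block, every other objective:

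- passes from $S_1$ to $S_2$ on $[0,1]$ and stays in $S_2$ on $[1,H+1]$;
- passes to $S_3$ on $[H+1,H+2]$ and stays there on $[H+2,N-1]$;
- returns to $S_1$ on $[N-1,N]$.

Each transition is a convex interpolation with a fixed smooth profile that is constant near its endpoints. This defines smooth $KN$-periodic functions $p_k(x)=(A_k(x),B_k(x))$ and $\tilde p_k(x)$.

The average of $A_k$ over a period is
$$s+\frac{g-(K-1)}K+O(1/N)=s-s_*+O(1/N),$$
where the remainder depends on neither $s$ nor $k$. Choose $s$ so that this average is zero. For large $N$ we have $0<s<1$, and $\langle\nu,p\rangle\ge\sqrt c$ in all three states. Fix such an $N$ and set
$$\phi_k(x,y)=-\int_0^xA_k(x')\,dx'-B_k(x)\sin y .$$
These functions are smooth and periodic in both variables, so they are bounded and have Lipschitz gradients.

At a distribution with mean $(x,y)$, let the estimate be the constant field $\nabla\phi_k(x,y)+p_k(x)-\tilde p_k(x)$. Assumption 1 holds. On the axis $y=0$, the gradient is $-p_k(x)$ and the estimate is $-\tilde p_k(x)$. Since $\langle\nu,p_k(x)\rangle\ge\sqrt c$ for every $k$, we have $\Gamma\ge\sqrt c$ on the whole axis. It remains to show that the mean stays on the axis.

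**A fact about the projection.** For $w\in\mathcal W$ and $\delta\ge0$, the vector $w'=\Pi(w+\delta e_j)$ satisfies
$$w_j'\ge\min\{1,\ w_j+\delta/2\}.\tag{10}$$
Indeed, $w'=(w+\delta e_j-\zeta\mathbf 1)_+$ for some $\zeta\in[0,\delta]$, and
$$w_j'-w_j=\delta-\zeta=\sum_{k\ne j}\min\{w_k,\zeta\}.$$
If $w'\ne e_j$, then some $k\ne j$ has $w_k>\zeta$. So $\delta-\zeta\ge\zeta$, which gives (10).

**The trajectory.** Suppose the mean is on the axis and every estimate with positive weight is horizontal. Then $d_t=(-r_t,0)$ with $r_t\in[s,s+1]$. The mean stays on the axis and advances by $\alpha r_t\in[\alpha s,1)$.

Suppose the mean enters a block with leader $j$ on the axis, at a position in $[0,1)$, with arbitrary weights. This is the case at $t=0$. Up to position $H+1$ all estimates are horizontal, so the previous paragraph applies.

At positions in $[1,H+1]$, we have $\tilde V_t^\top d_t=r_t\big((s+1)\mathbf 1-e_j\big)$. The projection is invariant under shifts along $\mathbf 1$, so
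$$w_{t+1}=\Pi(w_t+\beta r_te_j),\qquad \beta r_t\ge\eta(x_{t+1}-x_t).$$
The steps that start in this interval cover a distance of at least $H-1=2/\eta$. By (10), $w_t=e_j$ at the first iterate beyond position $H+1$.

For the rest of the block, $w_t=e_j$ gives $d_t=(-s,0)$. Every $\tilde p_k$ has first coordinate at least $s$, so the $j$th entry of $\tilde V_t^\top d_t$ is a smallest one. Hence $w_{t+1}=e_j$. The mean therefore enters the next block on the axis, at a position in $[0,1)$. Induction over the blocks proves the claim for MWGraD.

Finally, at every point of the axis the leader's estimate is $(-s,0)$, and all estimates have first coordinate at most $-s$. So $(-s,0)$ is the minimum-norm point of their convex hull, and exact weights also keep the mean on the axis. ∎

## Appendix F. Proof of Theorem 6

Let $\nu=\mathbf 1/\sqrt K\in\mathbb R^K$, which is orthogonal to every $e_k-u$, and let $M>0$. Instance $j\in\{1,\dots,K\}$ is given by
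$$\phi_k^j(z)=\langle\ell_k^j,z\rangle+\frac L2|z|^2,\qquad \ell_k^j=M(e_k-u)+2\sigma\nu\,\mathbb 1\{k\ne j\}.$$
In every instance, the estimate for objective $k$ at mean $z$ is $M(e_k-u)+\sigma\nu+Lz$. Its error has norm $\sigma$. The objectives are $L$-smooth and bounded below.

At a distribution with mean zero, all objectives vanish, and in instance $j$
$$\begin{aligned}\Gamma^2&=\min_{w\in\mathcal W}\big\{M^2|w-u|^2+4\sigma^2(1-w_j)^2\big\}\\&\ge\min_{a\in\mathbb R}\big\{M^2a^2+\sigma^2(\theta-2a)^2\big\}=\frac{\theta^2\sigma^2M^2}{M^2+4\sigma^2}.\end{aligned}$$
Here we substituted $a=w_j-1/K$. Fix $M$ so large that the last expression exceeds $\rho^2$.

The method produces the same iterates in all instances. If all of them have mean zero, it never reaches $\Gamma\le\rho$.

Otherwise, let $z\ne0$ be the first nonzero mean. The vectors $\ell_j^j=M(e_j-u)$ sum to zero, so $\langle\ell_j^j,z\rangle\ge0$ for some $j$. In instance $j$, this step raises $F_j$ from $0$ to at least $L|z|^2/2>0$, and every earlier iterate has $\Gamma>\rho$. ∎
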